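# Stopping Bayesian Optimization with Frozen Posterior Draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic regret bounds end a Bayesian optimization run once posterior draws agree that some point is nearly optimal. The existing guarantee uses a union bound over steps and candidates, so longer runs need more draws. We ask what happens if $n$ functions are drawn once, before the run, and conditioned on the data as they arrive. A fixed $n$ then protects every step and every point at once. Suppose the prior variance is at most $\sigma^2$, points are tested at accuracy $\epsilon$, and regret $\epsilon+\kappa$ is tolerated. At a fixed confidence level, $\Theta(\log(\sigma/\epsilon)+\epsilon^2/\kappa^2)$ draws are necessary and sufficient to cover all horizons, dimensions and noise levels. We also find the exact constant on the logarithm. For Lipschitz kernels on $[0,1]^D$, that term improves to $\log D+\log\log(1/\epsilon)$. No fixed $n$ works for all priors if the margin $\kappa$ is removed or if the draws also choose the queries.

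## 1 Introduction

Deciding when to end a search is often left to a budget. For Bayesian optimization (BO), Wilson (2024) proposed asking the model instead. His probabilistic regret bound (PRB) stops when some point is $\epsilon$-optimal with high posterior probability, and it estimates this probability by maximizing posterior draws.

Repeated estimates eventually produce a fluke. If the data are uninformative and a candidate is $\epsilon$-optimal with probability one half, then $n$ fresh draws unanimously approve it about once every $2^n$ steps. Wilson therefore divides the risk $\delta$ among the $T$ steps and the candidate set $\mathbf C$. Even a unanimous verdict then needs on the order of $\delta^{-1}\log(T|\mathbf C|/\delta)$ draws. Analytic alternatives likewise pay for union bounds over time and space (Wang et al., 2026).

The sampler behind PRB suggests another option. It makes a posterior draw by correcting a prior draw, and the same prior draw could be corrected at every step. Such *frozen* draws move only when information arrives, so waiting creates no new chances for error. On the other hand, the rule may overfit a small sample that it consults indefinitely. Is it safe to stop with frozen draws, and how many are needed?

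We answer by: i) proving a guarantee that involves neither $T$ nor $\mathbf C$; ii) giving matching lower bounds; and iii) showing that the draws must not steer the search. The proof rests on two facts. A frozen draw's maximum changes appreciably only a bounded number of times on average, and a small regret limits the complexity of the set of competing candidates.

Section 2 fixes notation and Section 3 defines the rule. Section 4 states its guarantees, and Section 5 constructs the problems on which it fails.

## 2 Background

Let $f\sim\mathcal{GP}(\mu_0,k)$ on a space $\mathcal X$. At step $t$ we query $x_t$ and observe $y_t=f(x_t)+\gamma e_t$, where $\gamma\ge0$ and the $e_t$ are independent standard normals. The $\sigma$-field $\mathcal D_t$ contains the first $t$ observations and any independent randomness used to select queries. The posterior is $\mathcal{GP}(\mu_t,k_t)$, and $s_t$ denotes a maximizer of $\mu_t$. The regret of $x$ and its posterior distribution function are
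$$r(x)=\max f-f(x),\qquad \Psi_t(x;\epsilon)=\mathbb P(r(x)\le\epsilon\mid\mathcal D_t).$$

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\bar\Phi=1-\Phi$, and $\mathrm{kl}(p\|q)$ for the Bernoulli relative entropy. The letter $C$ denotes universal constants.

Let $d_k(x,x')$ be the prior standard deviation of $f(x)-f(x')$, and let $\mathcal N(u)$ be the least number of $d_k$-balls of radius $u$ that cover $\mathcal X$. Define
$$H=\Big(1+\int_0^1\sqrt{\log\mathcal N(\epsilon u)}\,du\Big)^2\in[1,\infty].$$
For finite spaces, $H\le2+2\log|\mathcal X|$. Wilson assumes that $\mathcal X=[0,1]^D$ and $|k(x,x)-k(x,x')|\le L_k\|x-x'\|_\infty$. In that case $\mathcal N(u)\le(1+L_k/u^2)^D$, so $H\le CD\log(2+L_k/\epsilon^2)$.

## 3 Method

### 3.1 How to carry draws from one step to the next

For $j=1,\dots,n$, independently generate a *seed* consisting of a prior draw $f_0^j$ and standard normals $(e^j_t)$. After each observation, set
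$$f^j_t=f^j_{t-1}+\frac{k_{t-1}(\cdot,x_t)}{k_{t-1}(x_t,x_t)+\gamma^2}\big[y_t-f^j_{t-1}(x_t)-\gamma e^j_t\big],\tag{1}$$
with $0/0=0$. This is the recursive form of Matheron's rule (Wilson et al., 2021), and it is also the update used in ensemble sampling (Lu and Van Roy, 2017). If the queries ignore the seeds, then $f^1_t,\dots,f^n_t$ are independent posterior draws given $\mathcal D_t$.

### 3.2 How to stop with frozen draws

Let $r^j_t(x)=\max f^j_t-f^j_t(x)$ and
$$\Psi^n_t(x;\epsilon)=\frac1n\sum_{j=1}^n\mathbb 1\big(r^j_t(x)\le\epsilon\big).$$
Given a level $\lambda\le1$, the rule stops at the first time $\tau$ at which a candidate satisfies $\Psi^n_t(x;\epsilon)\ge\lambda$, and returns such a candidate $\hat x$. Candidates may be chosen by inspecting the draws, and may include all of $\mathcal X$.

We allow a margin $\kappa>0$ and call the rule *correct* if $\mathbb P(\tau<\infty,\ r(\hat x)>\epsilon+\kappa)\le\delta$. For $q<\lambda$, a *false positive* is a pair $(t,x)\in\mathbb N_0\times\mathcal X$ with
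$$\Psi^n_t(x;\epsilon)\ge\lambda\quad\text{and}\quad\Psi_t(x;\epsilon+\kappa)\le q .$$
When the queries ignore the seeds, conditioning on the seeds leaves the posterior unchanged. Summing over the values of $\tau$ therefore gives
$$\mathbb P(\tau<\infty,\ r(\hat x)>\epsilon+\kappa)\le1-q+\mathbb P(\text{a false positive exists}).\tag{2}$$

## 4 Analysis

Throughout, $0<\kappa\le\epsilon\le\sigma$. We make two assumptions.

- **A1.** $\mathcal X$ is a compact metric space, $f$ has continuous paths, and $k(x,x)\le\sigma^2$.
- **A2.** Each $x_t$ is $\mathcal D_{t-1}$-measurable, and the seeds are independent of $f$, the noise and the randomness used to select queries.

A2 permits any acquisition function, including those that use posterior draws of their own. In our bound, the length of the run is replaced by
$$T_{\rm eff}=\min\Big\{\frac{\sigma^2}{\epsilon^2},\ H\log\frac{e\sigma}{\epsilon}\Big\}.$$

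**Proposition 1.** *Assume A1–A2. Let $3/4\le q<q+2\zeta<\lambda\le1$, and put $I=\mathrm{kl}(\lambda-\zeta\,\|\,q+\zeta)$ and $\Gamma=\log(e/\zeta)+I/\zeta$. Then*
$$\mathbb P(\text{a false positive exists})\le T_{\rm eff}\,\exp\Big(C\,\Gamma\,\frac{\epsilon^2}{\kappa^2}-nI\Big).$$

*Sketch.* The full proof is in Appendix A. Update (1) removes one Gaussian coordinate from a draw and inserts the corresponding coordinate of the data. Insertion contributes a forward martingale to the draw's maximum, and removal contributes a backward one. Each has total variance at most $\sigma^2$. The run therefore splits into few blocks of steps on which the maximum is stable. Within a block, a reference point with small regret bounds the Gaussian width of all other points after rescaling. This yields a net whose size depends only on $\Gamma$ and $\epsilon/\kappa$. The bound involving $H$ repeats the argument at each scale of regret. ∎

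The closest results concern ensemble sampling in linear bandits. Qin et al. (2022) obtain a posterior mismatch of order $K\log(tn)/n$ with $K$ arms. Janz et al. (2024) use on the order of $d\log T$ draws with $d$ features; see also Hwang and Oh (2026). Janz et al. (2026) control exceedance counts uniformly in time with a time grid and Chernoff bounds, which our blocks resemble. These works study cumulative regret in the harder setting where the draws choose the queries. Section 5.3 shows that a guarantee like ours is impossible there.

**Corollary 2.** *Assume A1–A2 and let $\delta\le1/2$ and $\lambda=1-\delta/8$. The rule is correct whenever*
$$n\ge\frac C\delta\Big(\log T_{\rm eff}+\frac{\epsilon^2}{\kappa^2}\log\frac1\delta\Big).$$
*Suppose also that $s_t$ is always a candidate, and let $\tau_0$ be the first time that $\Psi_t(s_t;\epsilon)\ge1-\delta/16$. Then $\mathbb P(\tau>\tau_0)\le e^{-n\delta/64}$. If $\Psi_t(s_t;\epsilon)\to1$ almost surely, the rule almost surely stops.*

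*Proof.* Take $q=1-\delta/2$ and $\zeta=\delta/8$. The inequalities
$$\frac{(a-b)^2}{2\max(a,b)}\le\mathrm{kl}(a\|b)\le\frac{(a-b)^2}{b(1-b)},$$
applied to $I=\mathrm{kl}(\delta/4\,\|\,3\delta/8)$, give $\delta/48\le I\le\delta/12$. Thus $\Gamma\le C\log(1/\delta)$, and correctness follows from Proposition 1 and (2).

Given the data, the draws at time $\tau_0$ are independent posterior draws. Chernoff's bound and $\mathrm{kl}(\delta/8\,\|\,\delta/16)\ge\delta/64$ give the second claim. Finally, $\mathbb P(\tau\le t)\ge\mathbb E[\Psi_t(s_t;\epsilon)^n]\to1$. ∎

Wilson (2024) proves the required convergence for Lipschitz kernels and dense queries. In that setting, with $\delta$, $\kappa/\epsilon$, $\sigma$ and $L_k$ fixed, Corollary 2 asks for $O(\log D+\log\log(1/\epsilon))$ draws. This is exponentially smaller than $\log T$ when the horizon is of the form $\epsilon^{-cD}$.

To assess sharpness, let $n^*$ be the least $n$ for which the rule is correct on every problem satisfying A1–A2, for every choice of candidates.

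**Proposition 3.** *Fix $\delta\in(0,1/4]$ and $\lambda\in(1-\delta,1]$.*

1. *Uniformly over $0<\kappa\le\epsilon\le\sigma$,*
$$n^*\asymp\log(\sigma/\epsilon)+\epsilon^2/\kappa^2 .$$
2. *If $\kappa/\epsilon$ is fixed and $\sigma/\epsilon\to\infty$, then*
$$n^*\sim\frac{2\log(\sigma/\epsilon)}{\mathrm{kl}(\lambda\|1-\delta)}.$$
3. *Restrict attention to $|\mathcal X|\le N$ and let $N\to\infty$ with $\kappa/\epsilon$ fixed. If $\sigma/(\epsilon\sqrt{\log N})\to\infty$ and $\log(\sigma/\epsilon)=(\log N)^{o(1)}$, then*
$$n^*\sim\frac{\log\log N}{\mathrm{kl}(\lambda\|1-\delta)}.$$

*The lower bounds hold even if $s_t$ is the only candidate.*

*Proof.* Fix $q\in(1-\delta,\lambda)$ and a small $\zeta$. By Proposition 1 and (2), the rule is correct once $nI\ge\log T_{\rm eff}+O(\epsilon^2/\kappa^2)$. Since $I\to\mathrm{kl}(\lambda\|1-\delta)$ as $q\downarrow1-\delta$ and $\zeta\downarrow0$, all three upper bounds follow.

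For the lower bounds, apply Proposition 4 below with $q\uparrow1-\delta$ and $\beta\downarrow0$. Take $z=(\sigma/\epsilon)/\log(\sigma/\epsilon)$ in parts 1 and 2, and $z=\sqrt{\log N}$ in part 3. Proposition 5 supplies the term $\epsilon^2/\kappa^2$. When both terms are bounded, $n^*\ge1$ suffices. ∎

Letting $\kappa\to0$ shows that no finite $n$ works for all priors without a margin.

## 5 Counterexamples

### 5.1 Draws that forget their past

The location of the maximum of many Gaussians changes completely under a small perturbation. This is a form of noise sensitivity (Benjamini et al., 1999; Chatterjee, 2014), and it can make frozen draws behave like fresh ones.

**Proposition 4.** *Fix $0<q<\lambda\le1$ and $\beta>0$, and let $z\to\infty$ with $z\kappa/\sigma\to0$. There are problems satisfying A1–A2 with $e^{(1/2+o(1))z^2}$ points on which the rule with candidate $s_t$ returns regret above $\epsilon+\kappa$ with probability at least $1-q-o(1)$. This holds uniformly over $n\le(2-\beta)\log z/\mathrm{kl}(\lambda\|q)$.*

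*Proof.* Scale so that $\sigma=1$. Put $p=\bar\Phi(z)$, $M=\lceil p^{-1}\log(1/q)\rceil$ and $K=\lfloor z^2/\log^2z\rfloor$. Let $f(0)=0$, and let $f(1),\dots,f(M)$ be independent normals with mean $\epsilon-z$ and variance one. Set $\gamma^2=K$, and query $1,\dots,M$ in turn for $K$ rounds.

After round $l$, the posterior mean at a point $i\ge1$ has variance $v_l=l/(l+K)\le1/2$. Hence $s_t=0$ throughout, except with probability at most $MK\bar\Phi(\sqrt2(z-1))\to0$. Because $z\kappa\to0$,
$$\mathbb P(r(0)>\epsilon+\kappa)=1-\Phi(z+\kappa)^M\to1-q .$$
It remains to show that the rule stops within $K$ rounds with probability tending to one.

Write the value of draw $j$ at point $i$ after round $l$ as $\epsilon-z+X_{jl}(i)$. The draw approves point $0$ exactly when $\max_iX_{jl}(i)\le z$. The $X_{jl}(i)$ are jointly Gaussian, standard, and independent across $i$. At a fixed $i$, different draws have correlation at most $1/2$. The same draw in different rounds has correlation $1-|v_l-v_{l'}|\le1-1/(4K)$.

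Since $\bar\Phi(u)e^{u^2/2}$ decreases, any two such variables $X,X'$ with correlation $\varrho$ satisfy
$$\mathbb P(X>z,\ X'>z)\le\bar\Phi\big(z\sqrt{2/(1+\varrho)}\big)\le p\,e^{-z^2/(16K)}.$$

Consider two laws on $\{0,1\}^m$ with equal marginals. Their total variation distance is at most twice the sum, over both laws and all ordered pairs of distinct coordinates, of the probability that both coordinates equal one. To see this, compare the masses of the unit vectors and of the vectors with several ones. Applying this for each $i$, the indicators $\mathbb 1(X_{jl}(i)>z)$ are within total variation
$$2M(nK)^2p\,\big(e^{-z^2/(16K)}+p\big)\to0$$
of independent Bernoulli variables.

We may therefore treat the $nK$ approvals as independent, each with probability $(1-p)^M\to q$. Recall that $\mathbb P(\mathrm{Bin}(n,a)=m)\ge e^{-n\,\mathrm{kl}(m/n\|a)}/(n+1)$. With $m=\lceil\lambda n\rceil$, each round triggers stopping with probability at least
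$$e^{-n\,\mathrm{kl}(\lambda\|q)-o(\log z)}\ge z^{-2+\beta-o(1)}.$$
There are $K=z^{2-o(1)}$ rounds, so one of them does so with probability tending to one. ∎

### 5.2 Candidates that overfit the draws

Although $s_t$ never sees the draws, it can wander until it reaches a point that they all favor by accident.

**Proposition 5.** *Let $b=1+\epsilon/\kappa\to\infty$ and $n\le b^2/10$. There are problems satisfying A1–A2 on which the rule with candidate $s_t$ returns regret above $\epsilon+\kappa$ with probability at least $1/2-o(1)$.*

*Proof.* Take $M=\lceil b/\bar\Phi(b)\rceil$ independent centered values of variance $\kappa^2$. Then
$$\mathbb P(\max f\le\kappa b)\le e^{-b},\qquad\mathbb P\big(\max f^j_0>\kappa(b+1)\big)\le(b+1)e^{-b}.$$
Moreover $M\bar\Phi(2)^n\ge e^{b^2/2-4n}\to\infty$. With probability $1-o(1)$, some point therefore exceeds $2\kappa$ in every prior draw and has regret below $\kappa(b-1)=\epsilon$ in each.

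Query the points in turn for $K$ rounds, and let $\gamma\to\infty$ with $M$ and $K$ fixed. The draws converge in probability to their initial values. The law of $(f,y/\gamma)$ converges in total variation to one in which $y/\gamma$ is standard Gaussian noise independent of $f$.

In this limit, $s_t$ at the end of a round is the leader among $M$ independent random walks. By symmetry and the Hewitt–Savage law, every walk leads at some time. Choosing $K$ and then $\gamma$ large, the rule stops with probability $1-o(1)$. Its output is independent of $f$ up to total variation $o(1)$. Thus, with probability $1/2-o(1)$, we have $f(\hat x)\le0$ and $\max f>\kappa b=\epsilon+\kappa$. ∎

### 5.3 Draws that choose the queries

**Proposition 6.** *Let $f$ consist of $N$ independent standard normals, with $\gamma=0$ and $n=N^{o(1)}$. Cycle through the frozen draws, querying the maximizer of each, and use the best observed point as the candidate. The rule stops, and its regret exceeds $\frac15\sqrt{\log N}$ with probability tending to one.*

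*Proof.* Each draw equals $f$ at observed points and retains its initial values elsewhere. Eventually a full cycle visits no new point. The best observed point then maximizes every draw, so the rule has stopped.

Define $u$ by $\bar\Phi(u)=N^{-1/3}$, and let $A$ be the set where some $f^j_0$ exceeds $u$. Except with probability $ne^{-N^{1/3}}$, each $j$ has a point where both $f^j_0$ and $f$ exceed $u$. Then $\max f^j_t>u$ at all times, and by induction every query lies in $A$.

The set $A$ is independent of $f$ and has at most $N^{2/3+o(1)}$ points with high probability. Hence $\max_Af\le(\sqrt{4/3}+o(1))\sqrt{\log N}$ with high probability, whereas $\max f=(\sqrt2+o(1))\sqrt{\log N}$. ∎

## 6 Conclusion

One set of draws can supervise an entire BO run, provided that it does not choose the queries and a margin is allowed. Its size is governed by $\sigma/\epsilon$ and $\epsilon/\kappa$, and it need not grow as the run continues.

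Our results assume a correct model with fixed hyperparameters, exact prior draws, and exact maximization of the draws at each check. We have not optimized the universal constants or the dependence on $\delta$. We have also run no experiments, so the savings on short runs remain to be measured.

## References

- P. Bartlett. The sample complexity of pattern classification with neural networks. *IEEE Trans. Inf. Theory*, 1998.
- I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 1999.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
- V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Relat. Fields*, 2015.
- T. Hwang, M. Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954, 2026.
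- D. Janz, A. Akhavan, C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.
- D. Janz, A. Litvak, C. Szepesvári. Ensemble sampling for linear bandits: small ensembles suffice. *NeurIPS*, 2024.
- X. Lu, B. Van Roy. Ensemble sampling. *NeurIPS*, 2017.
- T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
- A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- C. Qin, Z. Wen, X. Lu, B. Van Roy. An analysis of ensemble sampling. *NeurIPS*, 2022.
- H. Wang, J. Wang, Q. Wei. Regret-based $(\epsilon,\delta)$-optimal stopping criteria for Bayesian optimization. arXiv:2605.22561, 2026.
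- J. T. Wilson. Stopping Bayesian optimization with probabilistic regret bounds. arXiv:2402.16811, 2024.
- J. T. Wilson, V. Borovitskiy, A. Terenin, P. Mostowsky, M. Deisenroth. Pathwise conditioning of Gaussian processes. *JMLR*, 2021.

## A Technical proofs

Proposition 1 is assembled from three lemmas.

i. Lemma 7 splits a run into few stable blocks.

ii. Lemma 8 controls all candidates within a block.

iii. Lemma 9 is an anti-concentration bound, needed only for the term involving $H$.

We use the following standard facts (Boucheron et al., 2013). Let $u$ be a centered separable Gaussian process with variances at most $v^2$ and $w=\mathbb E\sup u<\infty$.

- *Borell–TIS:* $\mathbb P(\sup u>w+s)\le e^{-s^2/(2v^2)}$ for $s\ge0$.
- *Poincaré:* $\operatorname{Var}\phi(\xi)\le\mathbb E\phi'(\xi)^2$ for Lipschitz $\phi$ and standard normal $\xi$. Also, $\operatorname{Var}\sup u\le v^2$.
- *Sudakov:* a set of indices with pairwise $L^2$ distances above $a$ has at most $\exp(Cw^2/a^2)$ elements.
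- *Dudley:* $w\le C\int_0^\infty\sqrt{\log\mathcal N_u(s)}\,ds$, where $\mathcal N_u$ is the $L^2$ covering number.

By monotone convergence, it suffices to consider $t\le T$ for an arbitrary finite $T$. We work on a complete probability space, so events that quantify over $\mathcal X$ are measurable. Write $\mathbb P_T$ for probability given $\mathcal D_T$. Under $\mathbb P_T$, the $n$ processes $(t,x)\mapsto f^j_t(x)$ are Gaussian, independent and identically distributed. The *oscillation* of a sequence on an interval is its maximum minus its minimum.

**Lemma 7.** *Let $F(w)=\max_{x\in K}\ell_x(w)$ with $\ell_x(w)=\alpha(x)[w(x)-\beta w(c)]$, where $K\subseteq\mathcal X$ is compact, $\alpha$ is continuous, $\beta\in\{0,1\}$ and $c\in\mathcal X$. Suppose that $\operatorname{Var}\ell_x(f)\le v^2$ on $K$. For any $h,\eta>0$, there is a $\mathcal D_T$-measurable partition of $\{0,\dots,T\}$ into intervals, called blocks, such that:*

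- *on each block, $F(f^1_t)$ oscillates by more than $h$ with $\mathbb P_T$-probability at most $\eta$;*
- *the expected number of blocks is at most $1+64v^2/(h^2\eta)$.*

*Proof.* We adapt the forward–backward decomposition of Lyons and Zheng (1988), used for reversible chains by Naor et al. (2006).

Put $g_t=f^1_t-\mu_t$ and $\nu_t^2=k_{t-1}(x_t,x_t)+\gamma^2$, and define
$$a_t=\frac{k_{t-1}(\cdot,x_t)}{\nu_t},\qquad\xi_t=\frac{y_t-\mu_{t-1}(x_t)}{\nu_t},\qquad\xi'_t=\frac{g_{t-1}(x_t)+\gamma e^1_t}{\nu_t}.$$
If $\nu_t=0$, take $a_t=0$, $\xi_t=e_t$ and $\xi_t'=e^1_t$. Then $\mu_t=\mu_{t-1}+a_t\xi_t$ and $g_t=g_{t-1}-a_t\xi'_t$. With $V_t=\mu_{t-1}+g_t$, we get
$$f^1_t=V_t+a_t\xi_t,\qquad f^1_{t-1}=V_t+a_t\xi'_t .$$
Let $G_t=\int F(V_t+za_t)\varphi(z)\,dz$, $A_t=F(f^1_t)-G_t$ and $A'_t=F(f^1_{t-1})-G_t$, so that
$$F(f^1_t)-F(f^1_{t-1})=A_t-A'_t .$$

Given $\mathcal D_{t-1}$ and the seed, $V_t$ and $a_t$ are fixed while $\xi_t$ is standard normal. So $(A_t)$ is a martingale difference sequence.

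Given $\mathcal D_T$, the queries are fixed. The function $g_t$ is the residual of $g_0$ after regression on $g_0(x_u)+\gamma e^1_u$ for $u\le t$, and $\xi'_t$ is the last standardized innovation of this regression. Hence $\xi'_t$ is standard normal given $\mathcal D_T$, $(g_u)_{u\ge t}$ and $(\xi'_u)_{u>t}$. So $(A'_t)$ is a martingale difference sequence in reverse time, for a filtration containing $\mathcal D_T$.

Both $A_t$ and $A_t'$ have conditional variance equal to that of $F(V_t+za_t)$ under a standard normal $z$. Let $\partial_aF(w)$ be the derivative of $z\mapsto F(w+za)$ at zero if it exists, and zero otherwise. Poincaré's inequality gives
$$\mathbb EA_t^2=\mathbb EA_t'^2\le\mathbb E\big[\partial_{a_t}F(f^1_{t-1})^2\big]=\mathbb E\big[\partial_{a_t}F(f)^2\big].$$
The last step holds because $a_t$ is $\mathcal D_{t-1}$-measurable, and $f^1_{t-1}$ and $f$ have the same law given $\mathcal D_{t-1}$.

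This step replaces a draw whose maximizer moves by the objective, whose maximizer does not. If $\ell_x$ attains $F(f)$, then $|\partial_aF(f)|\le|\ell_x(a)|$ for every $a$. Since $k-\sum_ta_t\otimes a_t=k_T$ is positive semidefinite, $\sum_t\ell_x(a_t)^2\le v^2$. Therefore
$$\sum_t\mathbb EA_t^2=\sum_t\mathbb EA_t'^2\le v^2.\tag{3}$$

Set $t_0=0$. Let $t_{i+1}$ be the first $t\in(t_i,T]$ for which the oscillation on $[t_i,t]$ exceeds $h$ with $\mathbb P_T$-probability above $\eta$, or $\infty$ if there is none. This probability depends only on $\mathcal D_t$, so the $t_i$ are stopping times. The intervals $[t_i,t_{i+1})$, truncated at $T$, have the first required property.

Let $O_i$ be the oscillation on $[t_i,t_{i+1}\wedge T]$. It is at most twice the largest absolute forward sum of the $A_t$ on this interval, plus twice the largest absolute backward sum of the $A'_t$. Doob's inequality in each direction gives
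$$\mathbb EO_i^2\le32\,\mathbb E\sum_{t_i<t\le t_{i+1}\wedge T}(A_t^2+A_t'^2).$$
Also $\mathbb EO_i^2\ge h^2\eta\,\mathbb P(t_{i+1}\le T)$. Summing over $i$ and using (3) completes the proof. ∎

The lemma also applies from a stopping time of the data onward, with the posterior at that time as the prior.

**Lemma 8.** *Take $q,\lambda,\zeta,I,\Gamma$ as in Proposition 1, and let $\rho\ge4\epsilon$ and $0<\theta\le1/4$. Let $W$ be a Gaussian process with continuous paths on a compact metric space, and let $R$ be a random variable defined jointly with it. Suppose that*
$$\mathbb P(\max W\le\rho)\ge3/5,\qquad\mathbb P(R<-\rho/4)\le1/4 .$$
*Call an index $s$ bad if $\mathbb EW_s<-\rho$ or $\mathbb P(R-W_s\le\epsilon+\theta\rho)\le q+\zeta$. Given $n$ independent copies of $(W,R)$, the probability that some bad $s$ satisfies $R-W_s\le\epsilon$ in at least $\lambda n$ copies is at most $\exp(C\Gamma/\theta^2-nI)$.*

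*Proof.* This is a covering argument with a margin, in the spirit of Bartlett (1998). Here the hypothesis on $\max W$ supplies the complexity bound.

Put $d_s=-\mathbb EW_s$. Since $\mathbb P(W_s\le\rho)>1/2$, we have $d_s\ge-\rho$. The centered process
$$u_s=\frac{W_s+d_s}{\max(d_s,\rho)}$$
satisfies $\mathbb P(\max u\le2)\ge3/5$. Its standard deviations are therefore at most $2/\Phi^{-1}(3/5)<8$. A mean and a median differ by at most one standard deviation, so $\mathbb E\max u\le10$.

Define
$$Z_s=\begin{cases}(R-\epsilon+d_s)/\rho-u_s,&d_s\le\rho,\\[2pt]1-(\epsilon-R)_+/\rho-u_s,&d_s>\rho.\end{cases}$$
In the first case $Z_s=(R-W_s-\epsilon)/\rho$, and in the second $Z_s\le(R-W_s-\epsilon)/d_s$. So $R-W_s\le\epsilon$ always implies $Z_s\le0$.

Every bad $s$ has $\mathbb P(Z_s\le\theta)\le q+\zeta$. In the first case this is the definition. In the second, $Z_s\le\theta$ requires $R<-\rho/4$ or $u_s\ge1/4$, which has probability at most $3/4$.

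Divide the bad indices into at most $5/\theta$ classes. One class holds those with $d_s>\rho$, and the rest are grouped by $\lfloor2d_s/(\theta\rho)\rfloor$. Let $a^2=\theta^2/(16\Gamma)$. In each class choose a maximal set of representatives whose $u_s$ are more than $a$ apart in $L^2$. By Sudakov's inequality there are at most $\exp(C/a^2)$ representatives in total.

Assign to each bad $s$ a representative $\pi(s)$ from its class within distance $a$, and put $\Delta_s=u_s-u_{\pi(s)}$. Then
$$Z_{\pi(s)}\le Z_s+\theta/2+\Delta_s .$$
If $Z_s\le0$ in at least $\lambda n$ copies, one of two events must occur.

The first is that $Z_{\pi(s)}\le\theta$ in at least $(\lambda-\zeta)n$ copies. By Chernoff's bound and a union over representatives, this has probability at most $\exp(C/a^2-nI)$.

The second is that $\Delta_s>\theta/2$ in at least $m=\lceil\zeta n\rceil$ copies. The sum of $m$ given copies of $\Delta$ is distributed as $\sqrt m\,\Delta$. Moreover $\mathbb E\sup\Delta\le20$, and $\Delta$ has variances at most $a^2$. Borell–TIS and the inequality $(x-20)_+^2\ge x^2/2-400$ bound the probability by
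$$\binom nm\mathbb P\Big(\sup\Delta>\frac{\theta\sqrt m}2\Big)\le\Big(\frac e\zeta\Big)^m\exp\Big(\frac{200}{a^2}-\Gamma m\Big)\le\exp\Big(\frac{200}{a^2}-nI\Big).\qquad∎$$

**Lemma 9.** *Let $Y$ be a Gaussian process with continuous paths on a compact metric space, unit variances, and $\mathbb E\max(Y-\mathbb EY)\le w$. For $h,\eta\in(0,1)$,*
$$\mathbb P(|\max Y|\le h)\le\eta+2h\big(w+\sqrt{2\log(1/\eta)}+3\big).$$

*Proof.* The argument follows Nazarov (2003) and Chernozhukov et al. (2015). Let $b=1+w+\sqrt{2\log(1/\eta)}$. By Borell–TIS, all coordinates with mean below $-b$ lie below $-1$, except with probability $\eta$. Discard these coordinates.

Take finitely many of the others, with means $m_i\ge-b$. Among coordinates with correlation one, keep only one with the largest mean. The maximum then has density $\sum_i\varphi(y-m_i)Q_i(y)$, where $Q_i(y)=\mathbb P(Y_l\le y\text{ for all }l\mid Y_i=y)$.

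Regression on $Y_i$ shows that $Q_i$ is nondecreasing, so $\sum_i\bar\Phi(y-m_i)Q_i(y)\le1$. Since $\varphi(x)\le(1+x_+)\bar\Phi(x)$, the density is at most $b+2$ for $y\le1$. Letting the finite set increase to a dense one proves the claim. ∎

**Proof of Proposition 1.** Let $\theta=\kappa/(8\epsilon)$, and call $4\epsilon,8\epsilon,16\epsilon,\dots$ the *scales*. Every scale $\rho$ has $\theta\rho\ge\kappa/2$, and
$$\epsilon+2\theta\rho=\epsilon+\kappa\ \text{ if }\rho=4\epsilon,\qquad\epsilon+2\theta\rho<\rho/2\ \text{ otherwise}.\tag{4}$$
Fixed powers of $1/\theta$ and $1/\zeta$ will be absorbed into $\exp(C\Gamma/\theta^2)$.

*Part 1: the bound with $\sigma^2/\epsilon^2$.* Apply Lemma 7 to $M_t=\max f^1_t$, with $h=\kappa/2$ and $\eta=\zeta$. The expected number of blocks is at most $1+256\sigma^2/(\kappa^2\zeta)$.

Condition on $\mathcal D_T$ and fix a block $B$. For $(t,x)\in B\times\mathcal X$, let
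$$\bar r(t,x)=\max_{u\in B}M_u-f^1_t(x)\ge r^1_t(x).$$
Let $\rho$ be the smallest scale at which some $(t_0,c)\in B\times\mathcal X$ has $\mathbb P_T(\bar r(t_0,c)\le\rho)\ge3/5$. Define
$$W_{t,x}=f^1_t(x)-f^1_{t_0}(c),\qquad R=\min_{u\in B}M_u-f^1_{t_0}(c).$$
Write $O$ for the oscillation of $M_t$ on $B$. We have $\max W=\bar r(t_0,c)$ and $R\ge-O$, so Lemma 8 applies. Also,
$$R-W_{t,x}=\bar r(t,x)-O\le r^1_t(x).$$

If $(t,x)$ is a false positive, then $R-W_{t,x}\le\epsilon$ in at least $\lambda n$ copies. It is also bad, because
$$\mathbb P_T(R-W_{t,x}\le\epsilon+\theta\rho)\le\mathbb P_T(\bar r(t,x)\le\epsilon+2\theta\rho)+\zeta\le q+\zeta .$$
The last step uses (4), together with the definition of a false positive when $\rho=4\epsilon$ and the minimality of $\rho$ otherwise. Summing Lemma 8 over the blocks and taking expectations gives the bound.

*Part 2: the bound with $H\log(e\sigma/\epsilon)$.* We may assume $H\le\sigma^2/\epsilon^2$, since otherwise Part 1 is stronger.

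*Scales.* Fix a countable dense set of reference points. Say that a scale $\rho$ is *reached* at time $t$ if some reference point $c$ has $\Psi_t(c;\rho)\ge3/4$.

Conditioning shrinks $L^2$ distances. By Dudley's bound, a reference point that maximizes $\mu_t$ to within $\epsilon$ therefore has posterior expected regret at most $\epsilon+C\sigma\sqrt H\le C\sigma^2/\epsilon$. By Markov's inequality, one of the first $C\log(e\sigma/\epsilon)$ scales is reached at every time.

Assign to each false positive $(t,x)$ the smallest scale $\rho$ reached at $t$. Then
$$\Psi_t(x;\epsilon+2\theta\rho)\le q.\tag{5}$$
For $\rho=4\epsilon$ this is immediate from (4). Otherwise $\rho/2$ is not reached, and (5) follows from (4), path continuity and Fatou's lemma. It now suffices to treat each scale separately.

*Epochs.* Fix $\rho$ and put
$$\eta=\zeta/8,\qquad b=3+16/\sqrt\eta,\qquad h=c_0\eta^2/\sqrt H,\qquad v=b\rho/h,$$
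where $c_0$ is a small universal constant. An *epoch* starts whenever $\rho$ is reached and no epoch is in progress. Let $t_0$ be its starting time, $c$ the first reference point that reaches $\rho$, and $\varsigma(x)$ the standard deviation of $f(x)-f(c)$ given $\mathcal D_{t_0}$. Define
$$F_1(w)=\max_{\varsigma(x)\le v}\,[w(x)-w(c)],\qquad F_2(w)=\max_{\varsigma(x)\ge v}\frac{w(x)-w(c)}{\varsigma(x)}.$$
If the second set is empty, take $F_2=-\infty$ and regard it as constant.

After centering, the terms of $F_2(f)$ have posterior $L^2$ distances at most $2d_k/v\le d_k/(2\epsilon)$. By Dudley's bound, their expected maximum is at most $C\sqrt H$. Lemma 9, used with $2h$ and $\eta/16$, then gives for small enough $c_0$
$$\mathbb P(|F_2(f)|\le2h\mid\mathcal D_{t_0})\le\eta/8 .$$

The epoch ends just before the first $t$ at which $\Psi_t(c;\rho)<2/3$ or $\mathbb P(|F_2(f)|\le2h\mid\mathcal D_t)>\eta$. By the maximal inequality for nonnegative martingales, this ever happens with conditional probability at most $3/4+1/8$. The expected number of epochs is thus at most $8$. Every time at which $\rho$ is reached belongs to an epoch.

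*Blocks.* From $t_0$ onward, apply Lemma 7 to $F_1$ with tolerance $\theta\rho$ and to $F_2$ with tolerance $h$, both at level $\eta$. Overlay the two partitions and intersect them with the epoch. Given $\mathcal D_{t_0}$, this produces at most $CH\theta^{-2}\eta^{-6}$ blocks in expectation.

Condition on $\mathcal D_T$ and fix one such block $B$. Let $E$ be the event that both oscillations are within tolerance and that $|F_2(f^1_t)|>2h$ at the first step of $B$. Then $\mathbb P_T(E)\ge1-3\eta$. On $E$ there are two possibilities:

- $F_2(f^1_t)<-h$ throughout $B$, and then $r^1_t(c)=F_1(f^1_t)$ throughout;
- $F_2(f^1_t)>h$ throughout $B$, and then $r^1_t(c)>hv=b\rho$ throughout.

Define $W_{t,x}=f^1_t(x)-f^1_t(c)$ on $B\times\mathcal X$, and $R=\min_{t\in B}r^1_t(c)\ge0$. The two possibilities show that
$$\max W=\max_{t\in B}r^1_t(c)\le R+\theta\rho\quad\text{on }E\cap\{R\le b\rho\}.\tag{6}$$
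In particular, $\mathbb P_T(\max W\le2\rho)\ge2/3-3\eta\ge3/5$. So Lemma 8 applies with parameters $2\rho$ and $\theta/2$.

*False positives.* Let $(t,x)$ be a false positive of scale $\rho$ with $t\in B$. Since $R-W_{t,x}\le r^1_t(x)$, we have $R-W_{t,x}\le\epsilon$ in at least $\lambda n$ copies. It remains to show that $(t,x)$ is bad.

This is immediate if $W_{t,x}$ has mean below $-2\rho$. Otherwise its mean lies in $[-2\rho,2\rho]$ and its standard deviation is at most $4\rho/\Phi^{-1}(3/5)<16\rho$. By Chebyshev's inequality, $W_{t,x}\le(b-1)\rho$ except with probability $\eta$. When this holds, $R-W_{t,x}\le\epsilon+\theta\rho$ forces $R\le b\rho$. On $E$, (6) then gives
$$r^1_t(x)=r^1_t(c)-W_{t,x}\le\epsilon+2\theta\rho .$$
By (5), $\mathbb P_T(R-W_{t,x}\le\epsilon+\theta\rho)\le q+4\eta\le q+\zeta$, so $(t,x)$ is bad.

Summing Lemma 8 over blocks, epochs and scales bounds the probability of a false positive by
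$$C\log(e\sigma/\epsilon)\cdot H\theta^{-2}\eta^{-6}\cdot\exp(C\Gamma/\theta^2-nI),$$
which has the claimed form. ∎
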